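# A short convergence proof for a boundary adaptive observer of semilinear hyperbolic rolling contact ODE-PDE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorems of Romano, Aamo, Krstić, Åslund, and Frisk for their adaptive observer of rolling contact ODE-PDE systems with uncertain friction. If the input and the plant trajectory are bounded and a detectability condition holds, the estimation error is bounded. Under persistent excitation, it decays exponentially. The proof rests on one observation: the distributed error depends only on the parameter error during the most recent transit time. Mild solutions in $L^2$ and classical solutions in $H^1$ are handled together, with no regularization and no Lyapunov functional for the state error. Parameter convergence is also proved directly. As a by-product, the $H^1$ estimate is shown to hold for mild solutions after two transit times.

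## 1 Introduction

In models of rolling contact, an ordinary differential equation (ODE) for the rigid body is coupled to transport partial differential equations (PDEs) for the deformation of the contact patch. The friction coefficients in these PDEs are usually unknown. Romano et al. (2026a) designed an observer that estimates them, together with the states, from boundary measurements. Their main result, Theorem 3.2, assumes boundedness of the plant and detectability. It asserts that mild solutions of the error system are bounded, and that they decay exponentially under persistent excitation. Their Theorem 3.3 is the $H^1$ counterpart for classical solutions.

The original proof, which appears to be the only one available, replaces the error system by a sequence of smooth systems and proves an approximation lemma for them. It then tunes a weighted Lyapunov functional, in the manner of Bastin and Coron (2016), and passes to the limit. The $H^1$ result takes a second Lyapunov estimate and a second approximation. Parameter convergence is quoted from Ioannou and Sun (1995).

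The present paper proves both theorems by following the cascade

$$\text{parameter error}\ \longrightarrow\ \text{distributed error}\ \longrightarrow\ \text{lumped error}.$$

The first arrow is one application of Grönwall's inequality to the integral equation that defines a mild solution. The second is a convolution with a decaying exponential. The state error is never differentiated in time, so non-smooth friction needs no special treatment. Distinct transport speeds, a full source matrix of any size and sign, and a boundary term in the ODE are all allowed.

The tools are classical. Estimating a norm on a moving interval is the usual domain-of-dependence argument (Evans 2010, Section 2.4.3). Finite-time extinction for nonautonomous hyperbolic systems is studied by Kmit and Lyul'ko (2018) and Coron et al. (2021). The former also obtain eventual smoothing, and exponential stability under small perturbations, for $C^1$ coefficients. Treating the PDE error first and the ODE error afterwards is the strategy of Romano et al. (2026b) for a linear, non-adaptive vehicle observer. The analysis of the identifier follows the ideas of Kreisselmeier (1977) and Ioannou and Sun (1995). The contribution here is to show that these tools give a complete and much shorter proof. The observer itself is unchanged.

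### Notation

The Euclidean norm is $|\cdot|$, and operator norms are $\|\cdot\|$. The space $L^2((0,1);\mathbb R^{n_z})$ is abbreviated to $L^2$, and likewise for $H^1$. The subspace $\mathcal H\triangleq\{u\in H^1\mid u(0)=0\}$ carries the $H^1$ norm. The state spaces are $\mathcal X\triangleq\mathbb R^{n_X}\times L^2$ and $\mathcal Y\triangleq\mathbb R^{n_X}\times H^1$, and $\mathscr D\triangleq\mathbb R^{n_X}\times\mathcal H$. The letter $C$ denotes a constant independent of time, which may change from line to line. Unless stated otherwise, it may depend on the solution considered.

## 2 Problem statement

This section recalls the system, the notion of solution, and the assumptions of Romano et al. (2026a).

### 2.1 Structure of the ODE-PDE system

For $t>0$ and $\xi\in(0,1)$, the plant is

$$
\begin{aligned}
&\dot X=A_1X+G_1\mathscr K_1z+G_1\Theta\Sigma(v)\mathscr K_2z+G_1h_1(v),\\
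&\partial_tz+\Lambda\partial_\xi z=\Theta\Sigma(v)z+h_2(v),\qquad z(0,t)=0,
\end{aligned}\tag{1}
$$

where $X(t)\in\mathbb R^{n_X}$, $z(\xi,t)\in\mathbb R^{n_z}$, $v\triangleq A_2X+G_2U$, and

$$
\mathscr K_1u\triangleq\int_0^1K_1(\xi)u(\xi)\,\mathrm d\xi+K_2u(1),\qquad
\mathscr K_2u\triangleq\int_0^1K_3(\xi)u(\xi)\,\mathrm d\xi .
$$

The matrices $A_1,A_2,G_1,G_2,K_2$ are constant. The input $U$, the kernels $K_1,K_3$, the matrix function $\Sigma$, and the vector functions $h_1,h_2$ are continuous, and $h_2$ is invertible. The unknown constant vector $\theta$ enters through $\Theta=\operatorname{diag}\theta$. The speeds $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_{n_z}\}$ are positive, and the *transit time* is

$$\tau\triangleq1/\min_i\lambda_i .$$

Solutions are understood in the usual semigroup sense. The operator $-\Lambda\partial_\xi$, with domain $\mathcal H$, generates on $L^2$ the shift semigroup

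$$
(S(t)u)_i(\xi)=u_i(\xi-\lambda_it),
$$

where $u$ is extended by zero to $\xi<0$. Clearly $S(\tau)=0$. For $u\in\mathcal H$ one has $(S(t)u)'=S(t)u'$, so $S$ is a $C_0$-semigroup of contractions on both $L^2$ and $\mathcal H$.

For any square matrix $A$ of size $n_X$, the operator $(x,u)\mapsto(Ax+G_1\mathscr K_1u,\,-\Lambda u')$, with domain $\mathscr D$, generates a $C_0$-semigroup $T_A$ on $\mathcal X$. Indeed, the change of variable $x\mapsto x+G_1K_2\Lambda^{-1}\int_0^1u\,\mathrm d\xi$ cancels the term $u(1)$ and leaves a bounded perturbation of $\operatorname{diag}\{0,-\Lambda\partial_\xi\}$. A bounded perturbation of a generator is a generator (Pazy 1983, Theorem 3.1.1). Since the operator is triangular,

$$
T_A(t)(x,0)=(\mathrm e^{At}x,0),\qquad\text{and the second component of }T_A(t)(x,u)\text{ is }S(t)u.\tag{2}
$$

These identities hold on $\mathscr D$ by uniqueness, and extend to $\mathcal X$ by density.

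A *mild solution* is a function $y\in C^0(\mathbb R_{\ge0};\mathcal X)$ such that

$$
y(t)=T_A(t)y(0)+\int_0^tT_A(t-s)g(s)\,\mathrm ds,\tag{3}
$$

where $g$ collects the terms of the system that are not in the generator. For (1), $A=A_1$. The solution is *classical* if it also belongs to $C^1(\mathbb R_{\ge0};\mathcal X)\cap C^0(\mathbb R_{\ge0};\mathscr D)$.

**Assumption 2.1** (Forward completeness and boundedness). *The input $U$ is bounded. The solution $(X,z)$ of (1) exists for all $t\ge0$ and is bounded in $\mathcal X$. When classical solutions are considered, it is bounded in $\mathcal Y$.*

Romano et al. (2026a) also impose local Lipschitz or $C^1$ conditions, which provide mild or classical solutions, respectively. Once a solution is given, these conditions play no role below.

### 2.2 Available measurements

The boundary sensors supply

$$
Y_1=h_2(v),\qquad Y_2=\Theta\Lambda\Sigma(v)\Lambda^{-1}Y_1+\dot Y_1,\tag{4}
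$$

where $\dot Y_1$ is a distributional derivative if $Y_1$ is merely continuous. In particular, $v=h_2^{-1}(Y_1)$ is known. Under Assumption 2.1, the signals $v$, $\Sigma(v)$, and $Y_1$ are continuous and bounded.

**Assumption 2.2** (Detectability). *There is a gain $L_1$ for which $\bar A_1\triangleq A_1+L_1A_2$ is Hurwitz.*

Any such gain is fixed from now on, together with $\omega>0$ such that $\|\mathrm e^{\bar A_1t}\|\le C\mathrm e^{-\omega t}$.

## 3 Adaptive observer analysis

Boundedness and convergence are proved at once, as an estimate by $C\mathrm e^{-\sigma t}$ with $\sigma=0$ or $\sigma>0$, respectively.

### 3.1 Parameter identifier and adaptive law

Let $Z_j$ be the sum of the entries of $Y_j$, and let $\phi\triangleq-\Lambda\Sigma(v)\Lambda^{-1}Y_1$. Then (4) gives $\dot Z_1=\theta^{\mathrm T}\phi+Z_2$. With gains $\varrho,\psi>0$ and $\Gamma=\Gamma^{\mathrm T}\succ0$, the identifier consists of the filters

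$$
\dot\zeta_1=-\varrho(\zeta_1-Z_1),\qquad\dot\zeta_2=-\varrho\zeta_2+Z_2,\qquad\dot\varphi=-\varrho\varphi+\phi,\tag{5}
$$

and the adaptive law

$$
\dot{\hat\theta}=-\Gamma(R\hat\theta+Q),\qquad
\dot R=-\psi R+\frac{\varphi\varphi^{\mathrm T}}{1+|\varphi|^2},\qquad
\dot Q=-\psi Q-\frac{(Z_1-\zeta_1-\zeta_2)\varphi}{1+|\varphi|^2}.\tag{6}
$$

All initial values are arbitrary. If $Y_1$ is merely continuous, the second filter means that $\zeta_2-Z_1$ is $C^1$, with derivative $-\varrho\zeta_2-\theta^{\mathrm T}\phi$.

The regressor $\varphi$ is bounded because $\phi$ is. It is *persistently exciting* (PE) if there are $T_0,\mu>0$ such that $\int_t^{t+T_0}\varphi\varphi^{\mathrm T}\,\mathrm ds\succeq\mu I$ for all $t\ge0$. In that case, set

$$
\sigma_*\triangleq\min\Bigl\{\varrho,\ \psi,\ \frac{\lambda_{\min}(\Gamma)\,\mu\,\mathrm e^{-\psi T_0}}{1+\sup_t|\varphi(t)|^2}\Bigr\}>0 .
$$

**Lemma 3.1.** *Suppose that Assumption 2.1 holds. Then $\tilde\theta\triangleq\theta-\hat\theta$ satisfies $|\tilde\theta(t)|\le C\mathrm e^{-\sigma t}$ for $\sigma=0$ and, if $\varphi$ is PE, for every $\sigma\in(0,\sigma_*)$.*

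*Proof.* Put $\epsilon\triangleq Z_1-\zeta_1-\zeta_2-\theta^{\mathrm T}\varphi$ and $d\triangleq R\theta+Q$. By (5) and (6),

$$
\dot\epsilon=-\varrho\epsilon,\qquad
\dot d=-\psi d-\frac{\epsilon\varphi}{1+|\varphi|^2},\qquad
\dot{\tilde\theta}=\Gamma(d-R\tilde\theta).
$$

Since $\sigma<\min\{\varrho,\psi\}$, the first two equations show that $\mathrm e^{\sigma t}|d(t)|$ is integrable on $\mathbb R_{\ge0}$. Moreover, for all large $t$,

$$
R(t)-\mathrm e^{-\psi t}R(0)=\int_0^t\mathrm e^{-\psi(t-s)}\frac{\varphi\varphi^{\mathrm T}}{1+|\varphi|^2}\,\mathrm ds\succeq\sigma\Gamma^{-1}.
$$

This is immediate for $\sigma=0$. In the PE case, it follows by keeping only the integral over $[t-T_0,t]$. Hence, for large $t$, the function $W\triangleq1+\mathrm e^{2\sigma t}\tilde\theta^{\mathrm T}\Gamma^{-1}\tilde\theta$ satisfies

$$
\dot W=2\mathrm e^{2\sigma t}\bigl[\tilde\theta^{\mathrm T}(\sigma\Gamma^{-1}-R)\tilde\theta+\tilde\theta^{\mathrm T}d\bigr]
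\le C\bigl(\mathrm e^{-\psi t}+\mathrm e^{\sigma t}|d|\bigr)W .
$$

The coefficient of $W$ is integrable, so $W$ is bounded. ∎

### 3.2 Adaptive observer

With $\hat\Theta\triangleq\operatorname{diag}\hat\theta$, the observer of Romano et al. (2026a) is

$$
\begin{aligned}
&\dot{\hat X}=A_1\hat X+G_1\mathscr K_1\hat z+G_1\hat\Theta\Sigma(v)\mathscr K_2\hat z+G_1h_1(v)-L_1(v-A_2\hat X-G_2U),\\
&\partial_t\hat z+\Lambda\partial_\xi\hat z=\hat\Theta\Sigma(v)\hat z+Y_1,\qquad\hat z(0,t)=0 .
\end{aligned}
$$

Set $F\triangleq\hat\Theta\Sigma(v)$ and $E\triangleq(\Theta-\hat\Theta)\Sigma(v)$. The errors $\tilde X\triangleq X-\hat X$ and $\tilde z\triangleq z-\hat z$ obey

$$
\begin{aligned}
&\dot{\tilde X}=\bar A_1\tilde X+G_1\mathscr K_1\tilde z+g_1, &&g_1\triangleq G_1(F\mathscr K_2\tilde z+E\mathscr K_2z),\\
&\partial_t\tilde z+\Lambda\partial_\xi\tilde z=g_2,\quad\tilde z(0,t)=0,\qquad &&g_2\triangleq F\tilde z+Ez.
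\end{aligned}\tag{7}
$$

This is system (23) of that paper. Its mild solutions are defined by (3), with $A=\bar A_1$ and $g=(g_1,g_2)$. Note that $g$ does not involve $\tilde X$.

The next lemma is the only PDE estimate required.

**Lemma 3.2** (Finite memory). *Let $\mathcal Z$ be $L^2$ or $\mathcal H$, and let $F$ be any continuous matrix function of time with $\|F(t)\|\le M$. Suppose that $w,f\in C^0(\mathbb R_{\ge0};\mathcal Z)$ satisfy*

$$
w(t)=S(t)w(0)+\int_0^tS(t-r)\bigl(F(r)w(r)+f(r)\bigr)\,\mathrm dr.\tag{8}
$$

*Then*

$$
\|w(t)\|_{\mathcal Z}\le\mathrm e^{M\tau}\int_{t-\tau}^t\|f(r)\|_{\mathcal Z}\,\mathrm dr,\qquad t\ge\tau.\tag{9}
$$

*Proof.* Fix $t\ge\tau$ and put $t_0\triangleq t-\tau$. For $s\in[t_0,t]$, let $[u]_s$ be the $L^2$ or $H^1$ norm of $u$, according to $\mathcal Z$, on the interval $0<\xi<(s-t_0)/\tau$. Thus $[u]_{t_0}=0$ and $[u]_t=\|u\|_{\mathcal Z}$. The right endpoint moves at speed $1/\tau$, and $S$ shifts every component to the right at least that fast, filling in with zeros. Therefore

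$$
[S(s-r)u]_s\le[u]_r,\qquad t_0\le r\le s\le t .
$$

Restart (8) at $t_0$, using the semigroup property, and apply the seminorm $[\,\cdot\,]_s$. The initial term vanishes, because $[S(s-t_0)w(t_0)]_s\le[w(t_0)]_{t_0}=0$. What remains is

$$
[w(s)]_s\le\int_{t_0}^s\bigl(M\,[w(r)]_r+\|f(r)\|_{\mathcal Z}\bigr)\,\mathrm dr .
$$

Grönwall's inequality for the continuous function $s\mapsto[w(s)]_s$ gives (9). ∎

The main result can now be stated. Parts (i) and (ii) contain Theorems 3.2 and 3.3 of Romano et al. (2026a), respectively.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\hat\theta$ be generated by (5) and (6). Let $\sigma=0$ or, if $\varphi$ is PE, let $0<\sigma<\min\{\sigma_*,\omega\}$. Then, for all $t\ge0$:*

*(i) if $(X,z)$ and $(\tilde X,\tilde z)$ are mild solutions of (1) and (7), then $\|(\tilde X(t),\tilde z(t))\|_{\mathcal X}\le C\mathrm e^{-\sigma t}$;*

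*(ii) if they are classical solutions, then $\|(\tilde X(t),\tilde z(t))\|_{\mathcal Y}\le C\mathrm e^{-\sigma t}$.*

*Proof.* Take $\mathcal Z=L^2$ in case (i) and $\mathcal Z=\mathcal H$ in case (ii). In both cases, $z$ and $\tilde z$ are continuous in $\mathcal Z$, and $z$ is bounded there. By Lemma 3.1, $F$ is bounded and $\|E(t)\|\le C\mathrm e^{-\sigma t}$.

*Distributed error.* By (2), the second component of (3) is equation (8), with $w=\tilde z$ and $f=Ez$. Lemma 3.2 for $t\ge\tau$, and continuity on $[0,\tau]$, give

$$
\|\tilde z(t)\|_{\mathcal Z}\le C\mathrm e^{-\sigma t}.\tag{10}
$$

Since $\mathscr K_2$ is bounded on $L^2$, it follows that $\|g(t)\|_{\mathcal X}\le C\mathrm e^{-\sigma t}$.

*Lumped error.* Write $T=T_{\bar A_1}$. By (2) and $S(\tau)=0$, the bounded operator $T(\tau)$ maps $\mathcal X$ into $\mathbb R^{n_X}\times\{0\}$, where $T(t)$ acts as $\mathrm e^{\bar A_1t}$. As $T(t)=T(t-\tau)T(\tau)$ for $t\ge\tau$, and $T$ is bounded on $[0,\tau]$, this shows that $\|T(t)\|\le C\mathrm e^{-\omega t}$. Since $\sigma<\omega$, (3) yields

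$$
|\tilde X(t)|\le C\mathrm e^{-\omega t}+C\int_0^t\mathrm e^{-\omega(t-s)}\mathrm e^{-\sigma s}\,\mathrm ds\le C\mathrm e^{-\sigma t}.
$$

Together with (10), this proves both parts. ∎

The proof of the original theorems is now complete. The rest of this section records two further consequences of Lemma 3.2.

**Remark 1** (Input-to-state estimate). The original proof passes through an input-to-state bound in terms of $b\triangleq(G_1E\mathscr K_2z,\,Ez)$. That bound is also recovered. Let $M=\sup_t\|F(t)\|$. For $t<\tau$, Grönwall's inequality applied to (8) gives $\|w(t)\|_{\mathcal Z}\le\mathrm e^{M\tau}\bigl(\|w(0)\|_{\mathcal Z}+\int_0^t\|f\|_{\mathcal Z}\,\mathrm dr\bigr)$. Combining this with (9) and Fubini's theorem,

$$
\int_0^t\mathrm e^{\omega s}\|\tilde z(s)\|_{L^2}\,\mathrm ds\le\tau\mathrm e^{(M+\omega)\tau}\Bigl(\|\tilde z(0)\|_{L^2}+\int_0^t\mathrm e^{\omega s}\|b(s)\|_{\mathcal X}\,\mathrm ds\Bigr).
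$$

Since $\|g\|_{\mathcal X}\le C\|\tilde z\|_{L^2}+\|b\|_{\mathcal X}$, equation (3) for $y=(\tilde X,\tilde z)$ gives

$$
\|y(t)\|_{\mathcal X}\le C\mathrm e^{-\omega t}\|y(0)\|_{\mathcal X}+C\int_0^t\mathrm e^{-\omega(t-s)}\|b(s)\|_{\mathcal X}\,\mathrm ds.
$$

Here $C$ depends on the solution only through $M$. The Cauchy–Schwarz inequality turns this into the square-integral form of Romano et al. (2026a).

The second consequence is that the $\mathcal Y$ estimate eventually holds without smooth friction or compatible initial data.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1(i), $\tilde z(t)\in\mathcal H$ and $\|(\tilde X(t),\tilde z(t))\|_{\mathcal Y}\le C\mathrm e^{-\sigma t}$ for all $t\ge2\tau$.*

*Proof.* See Appendix A. ∎

## 4 An example from vehicle dynamics

In the single-track model of Romano et al. (2026a, Section 4), $z$ collects the bristle deflections of the front and rear tires. The vehicle travels at $20\ \mathrm{m\,s^{-1}}$ and the longer contact patch measures $0.11$ m, so $\tau=5.5$ ms. The gains chosen there are $\varrho=20$ and $\psi=50$, with $\bar A_1=-50I$. Thus $\omega=50$, and every rate $\sigma\in(0,\sigma_*)$ is allowed under PE.

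The Dahl source matrix contains the absolute values $|v_i|$, and the constant initial deflection used there violates the boundary condition. The result for classical solutions therefore does not apply. Corollary 3.1 does apply, provided that the trajectory is bounded and $\varphi$ is PE; these two conditions are assumed here, not verified. It gives

$$
\sup_{\xi\in[0,1]}|\tilde z(\xi,t)|\le\|\tilde z(t)\|_{H^1}\le C\mathrm e^{-\sigma t},\qquad t\ge11\ \mathrm{ms}.
$$

The deflection estimate then converges uniformly over the contact patch.

## 5 Conclusions

For bounded inputs and plant trajectories, and under detectability, the observer error is bounded, and it decays exponentially under persistent excitation. Both facts follow from one differential inequality for the identifier, one finite-memory estimate for the transport equation, and the variation-of-constants formula. The argument relies on transport in a single direction, zero inflow, and a source term that acts pointwise in space. Boundary reflections and nonlocal PDE sources are outside its scope.

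## Appendix A: Proof of Corollary 3.1

The following consequence of Lemma 3.2 is used twice.

**Claim.** *Let $F$ be as in Lemma 3.2. Suppose that $w\in C^0([t_1,\infty);L^2)$ solves (8) from the initial time $t_1$, with $f\in C^0([t_1,\infty);\mathcal H)$. Then, for $t\ge t_1+\tau$, $w$ is continuous in $\mathcal H$ and satisfies (9) with $\mathcal Z=\mathcal H$.*

Since $S$ is a contraction semigroup on $\mathcal H$, Picard iteration gives a solution $w^*\in C^0([t_1,\infty);\mathcal H)$ of the same equation with $w^*(t_1)=0$. Lemma 3.2 in $L^2$, applied to $w-w^*$ with zero forcing, shows that $w=w^*$ for $t\ge t_1+\tau$. Lemma 3.2 in $\mathcal H$, applied to $w^*$, then proves the claim.

Now regard $Y_1(s)$ as a constant function on $(0,1)$, set $Y_1(s)=0$ for $s<0$, and let $p(t)\triangleq\int_0^tS(t-s)Y_1(s)\,\mathrm ds$. Explicitly,

$$
p_i(\xi,t)=\int_{t-\xi/\lambda_i}^tY_{1,i}(s)\,\mathrm ds,\qquad
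\partial_\xi p_i(\xi,t)=\lambda_i^{-1}Y_{1,i}(t-\xi/\lambda_i).
$$

Since $Y_1$ is bounded and translations are continuous in $L^2$, the function $p$ is bounded and continuous in $\mathcal H$.

By (1)–(3), $z-p$ solves (8) with matrix $\Theta\Sigma(v)$ and forcing $\Theta\Sigma(v)p$. The claim with $t_1=0$ shows that $z$ is bounded and continuous in $\mathcal H$ on $[\tau,\infty)$. On that interval, $Ez$ is therefore continuous in $\mathcal H$, with norm at most $C\mathrm e^{-\sigma t}$.

The claim with $t_1=\tau$, applied to $\tilde z$, now gives $\tilde z(t)\in\mathcal H$ and $\|\tilde z(t)\|_{H^1}\le C\mathrm e^{-\sigma t}$ for $t\ge2\tau$. The bound on $\tilde X$ is part of Theorem 3.1(i). ∎
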